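\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\one{\mathbf 1}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sgn}}
\def\Dir{\operatorname{Dir}}
\def\re{\operatorname{Re}}
\def\qed{\hfill$\blacksquare$\medskip}

\title{The functional equation of the generalized $\beta$-Gaussian ensemble:\\
zeta integrals of principal minors for every $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The normalizing constant of the generalized $\beta$-Gaussian ensemble is the integral of a power of $|\det|$ against a Gaussian. For $\beta=1,2,4$ it is a local zeta integral on a space of Hermitian matrices, and it obeys the functional equation of Sato and Shintani. We prove this functional equation for every real $\beta>0$ and every size $n$. The Fourier transform is replaced by the Dunkl transform of type $A$, and the minors are defined by the $\beta$-corners process. The equation holds for all Schwartz functions of the eigenvalues, for independent complex powers of the $n$ leading principal minors, and for all $2^n$ sign patterns. Its gamma matrix is explicit. As a consequence, the meromorphically continued partition functions of the ensemble, split according to the number of negative eigenvalues, satisfy an exact reflection formula in the charge at the origin.
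\end{abstract}

\section{Introduction}

For $\beta>0$ and $\mu>-\frac12$, the generalized $\beta$-Gaussian ensemble is the probability measure on $\R^n$ given by
$$\mathbb P_{n,\mu}(dx)=\frac1{Z_n(\mu)}\,e^{-\sum_i x_i^2}\prod_{i=1}^n|x_i|^{2\mu}\prod_{i<j}|x_i-x_j|^\beta\,dx .$$
For $\beta=1,2,4$ it is the eigenvalue law of a Gaussian Hermitian matrix over $\R$, $\C$, $\mathbb H$, weighted by $|\det|^{2\mu}$. For $\mu=0$ it has the tridiagonal model of Dumitriu and Edelman \cite{DE}, and $Z_n(0)$ is Mehta's integral.

Bouali \cite{Bo} studied the regime $\mu/n\to c\ge0$. He found the limiting density of eigenvalues and its energy,
$$\frac{3\beta}8+\frac\beta4\log\frac4\beta+c\Big(\frac32+\log\frac4\beta\Big)
+\frac2\beta\Big[c^2\log\frac{4c}\beta-\Big(c+\frac\beta4\Big)^2\log\Big(1+\frac{4c}\beta\Big)\Big].$$
The two logarithmic singularities of this expression are exchanged by $c\mapsto-c-\beta/4$. We shall see that this reflection is already present, as an exact identity, at finite $n$. Let $Z_{n,r}(\mu)$ be the part of the integral $Z_n(\mu)$ in which exactly $r$ coordinates are negative, and put
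$$\mu^*=-\mu-\frac12-\frac{\beta(n-1)}4,\qquad S_r(\mu)=\prod_{j=0}^{r-1}\sin\pi\Big(\mu+\frac{j\beta}2\Big).$$
Then for every $\beta>0$, after meromorphic continuation in $\mu$,
\begin{equation}\label{refl}
Z_n(\mu)=\Big(-\frac{2^{\mu^*-\mu+\frac12}}{\sqrt\pi}\Big)^n\,\prod_{j=0}^{n-1}\Gamma\Big(2\mu+1+\frac{j\beta}2\Big)\sum_{r=0}^nS_r(\mu)S_{n-r}(\mu)\,Z_{n,r}(\mu^*).
\end{equation}

For $\beta=1,2,4$ the reason is classical. On Hermitian matrices, the Fourier transform of a power of $|\det|$ restricted to one signature is a combination of dual powers on all signatures, and the Gaussian is its own transform. This is the local functional equation of Sato and Shintani \cite{SS}. Satake and Faraut \cite{SF} computed its coefficients for all Euclidean Jordan algebras; see also \cite[Ch.~XVI]{FK}. For the version with a separate exponent for each principal minor, see F.~Sato \cite{Sa}, Bopp and Rubenthaler \cite{BoR} and Nakashima \cite{Na}. All these works use a group acting with open orbits, and no such group is available for general $\beta$.

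For general $\beta$ the Dunkl transform takes the place of the Fourier transform, and the results known to us concern the positive cone $\R_+^n$. Macdonald \cite{Ma} conjectured a Laplace transform formula for Jack polynomials on this cone, which was obtained by Baker and Forrester \cite{BF}. R\"osler \cite{Ro2} developed the Dunkl--Laplace transform and its Riesz distributions. Brennecken and R\"osler \cite{BrR} extended the formula to complex spectral parameters. Brennecken \cite{Br} proved a scalar functional equation for the Dunkl transform of type $B$, where the determinant is $x_1^2\cdots x_n^2$ and there is only one signature.

In this work we prove the whole functional equation for every $\beta>0$, including the indefinite signatures (Theorem \ref{main}). It has $n$ independent complex exponents, and the test function is any Schwartz function of the eigenvalues. The $2^n\times2^n$ gamma matrix is
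$$\frac{\Gamma(s_1)\cdots\Gamma(s_n)}{(2\pi)^{n/2}}\,
\exp\frac{i\pi}2\Big(\sum_m\e_m\eta_ms_m+\frac\beta2\sum_{l<m}\e_l\eta_m\Big),\qquad \e,\eta\in\{\pm1\}^n .$$
The results on the positive cone correspond to the single row $\e=(1,\dots,1)$. Formula \eqref{refl} is the case of one exponent and a Gaussian test function. When $\beta$ is an even integer, the system splits into scalar equations with Tate's gamma factors.

For matrices, such equations can be proved by passing to a Schur complement and evaluating a Fresnel integral over the border of the matrix; compare Jacquet \cite{Ja}. We follow this plan. To carry it out without matrix entries, we extend the Dunkl transform to functions of a spectrum together with spectral weights. On a space of polynomials times the Gaussian, this extension factors into one-dimensional Fourier and Hankel transforms (Proposition \ref{fact}). Such a splitting is elementary for $n=2$. For $n\ge3$ it is the main new ingredient.

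Sections 2 and 3 collect what we need on the Dunkl transform and on principal minors at general $\beta$. In Section 4 we state Theorem \ref{main}, establish the factorization, and deduce the consequences for the partition function. Section 5 contains the proof of Theorem \ref{main}.

\section{The Dunkl transform}

Throughout, $k=\beta/2>0$, $\one=(1,\dots,1)$, $D(x)=x_1\cdots x_n$ and $\Delta(x)=\prod_{i<j}|x_i-x_j|$. Let
$$\omega_n(dx)=c_n^{-1}\Delta(x)^{2k}dx,\qquad\text{with $c_n$ such that}\quad\int_{\R^n}e^{-|x|^2/2}\omega_n(dx)=1 .$$
The Dunkl operators
$$T_j=\partial_{x_j}+k\sum_{l\ne j}\frac{1-(j\,l)}{x_j-x_l},$$
where $(j\,l)$ exchanges $x_j$ and $x_l$, commute with each other. The Dunkl kernel $E(\cdot,y)$ is the analytic solution of $T_jE=y_jE$, $E(0,y)=1$. The Dunkl transform is
$$\widehat f(y)=\mathcal F_nf(y)=\int_{\R^n}f(x)E(x,-iy)\,\omega_n(dx).$$
For $n=1$ it is the unitary Fourier transform. On symmetric functions, $\sum_jT_j^2$ acts as
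$$\Lambda_n=\sum_i\partial_{x_i}^2+2k\sum_{i<j}\frac{\partial_{x_i}-\partial_{x_j}}{x_i-x_j}.$$
The following facts can be found in \cite{Du,dJ,Ro1}.

\begin{proposition}\label{dunkl}
{\rm(i)} The kernel $E(x,-iy)$ is bounded on $\R^n\times\R^n$. The map $\mathcal F_n$ is a homeomorphism of $\mathcal S(\R^n)$, it commutes with permutations, and $\widehat{T_jf}=iy_j\widehat f$.

{\rm(ii)} For every symmetric polynomial $P$,
\begin{equation}\label{hecke}
\mathcal F_n\big(Pe^{-|x|^2/2}\big)(y)=e^{-|y|^2/2}\,(e^{\Lambda_n/2}P)(-iy).
\end{equation}
\end{proposition}

Let $\mathcal G_n$ be the space of the functions $Pe^{-|x|^2/2}$ with $P$ a symmetric polynomial. By Hermite expansion, it is dense in the symmetric Schwartz functions. By \eqref{hecke}, $\mathcal F_n$ maps $\mathcal G_n$ onto itself. The operator $\square_n=T_1\cdots T_n$ satisfies
\begin{equation}\label{box}
\widehat{\square_nf}=i^nD\widehat f,
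\end{equation}
so it also preserves $\mathcal G_n$.

We shall need the Hankel transform in a similar form. For $v\in\R_+^n$ put $\Sigma(v)=v_1+\dots+v_n$ and
$$\nu_n(dv)=\prod_{j=1}^n\frac{v_j^{k-1}dv_j}{\Gamma(k)},\qquad B_n=2\sum_{j=1}^n\big(v_j\partial_{v_j}^2+k\,\partial_{v_j}\big).$$
For a polynomial $P$, define
$$\mathcal H_n\big(Pe^{-\Sigma}\big)(v)=e^{-\Sigma(v)}\,(e^{B_n/2}P)(-v).$$
This is the product of $n$ Hankel transforms of order $k-1$ in the variables $\sqrt{2v_j}$. We use only the next property, in which powers have their principal values.

\begin{lemma}\label{hankel}
Let $F=Pe^{-\Sigma}$, and let $z_j\ne0$, $\re z_j\ge0$. Then
$$\int\mathcal H_nF(v)\,e^{-\sum z_jv_j}\,\nu_n(dv)=\prod_jz_j^{-k}\int F(v)\,e^{-\sum v_j/z_j}\,\nu_n(dv).$$
\end{lemma}
{\bf Proof.} It is enough to take $n=1$ and $P=v^l$. With $(k)_l=\Gamma(k+l)/\Gamma(k)$, we have $e^{B_1/2}v^l=\sum_j\binom lj\frac{(k)_l}{(k)_j}v^j$. Both sides then equal $(k)_l\,z^l(1+z)^{-k-l}$. \qed

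\section{Principal minors: some basic results}

A \emph{pair} of size $n$ consists of a real symmetric $n\times n$ matrix $X$ and a vector $b\in\R^n$. Its \emph{spectral data} are $(x,v)$, where the $x_i$ are the eigenvalues of $X$ and the $v_i$ are the squared coordinates of $b$ in a corresponding orthonormal eigenbasis. When the spectrum is simple, the data are unique up to a simultaneous permutation, and they determine the pair up to $O(n)$.

We identify $O(n)$-invariant functions of pairs with permutation-invariant functions of the data, and we compare measures only on such functions. In particular we write $f(X)$ for $f(x)$ when $f$ is symmetric. Real matrices serve only as coordinates here; the parameter $\beta$ enters through the measures.

If $|b|=1$ we speak of a \emph{unit pair} and write $w$ instead of $v$. Let $\Dir_n$ be the Dirichlet law on the simplex $\Sigma(w)=1$, with density proportional to $\prod w_i^{k-1}$. Then
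\begin{equation}\label{polar}
\nu_n(dv)=\frac{r^{nk-1}}{\Gamma(nk)}\,dr\,\Dir_n(dw),\qquad v=rw .
\end{equation}
A unit pair can be rotated so that
$$b=e_1,\qquad X=\begin{pmatrix}a&b'^{\,T}\\ b'&Y\end{pmatrix}.$$
Let $(y,v)$ be the data of the pair $(Y,b')$ of size $n-1$. Computing the first entry of the resolvent in three ways gives
\begin{equation}\label{resolv}
\sum_{i=1}^n\frac{w_i}{z-x_i}=\frac{\prod_j(z-y_j)}{\prod_i(z-x_i)}=\Big(z-a-\sum_{j=1}^{n-1}\frac{v_j}{z-y_j}\Big)^{-1}.
\end{equation}
We also have $a=\sum w_ix_i$ and
\begin{equation}\label{tau}
|x|^2=a^2+2\Sigma(v)+|y|^2,\qquad D(x)=\tau D(y),\qquad \tau:=a-\sum_j\frac{v_j}{y_j}.
\end{equation}
Order $x$ and $y$ increasingly. On generic unit pairs modulo $O(n)$ we then have three smooth coordinate systems: $(x,w)$, $(a,y,v)$, and the strictly interlacing sequences $(x,y)$. The next lemma is the change of variables of Dixon and Anderson; see \cite{An} and \cite[Ch.~4]{Fo}.

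\begin{lemma}\label{DA}
In the coordinates $(a,y,v)$, the measure $\omega_n(dx)\Dir_n(dw)$ becomes
$$d\rho=\omega_1(da)\,\omega_{n-1}(dy)\,\nu_{n-1}(dv).$$
Moreover, for real $c$ the map $\sigma_c(X,b)=(X+c\,bb^T,b)$ preserves $\omega_n\otimes\nu_n$.
\end{lemma}
{\bf Proof.} Put $R=\prod_{i,j}|x_i-y_j|$. Taking residues in \eqref{resolv} and in its reciprocal, we find $\prod w_i=R/\Delta(x)^2$ and $\prod v_j=R/\Delta(y)^2$. The Jacobian of $y\mapsto w$ at fixed $x$ is $\Delta(y)/\Delta(x)$, and that of $x\mapsto(a,v)$ at fixed $y$ is $\Delta(x)/\Delta(y)$. Hence both measures are multiples of $\Delta(x)\Delta(y)R^{k-1}dx\,dy$. By \eqref{tau}, both give $e^{-|x|^2/2}$ the integral $1$.

For the last assertion use \eqref{polar}. At fixed $r=|b|^2$, the map $\sigma_c$ is the translation $a\mapsto a+cr$ in the coordinates of the unit pair $(X,b/|b|)$. \qed

Let $x^{(n)}=x$ have distinct nonzero coordinates. Given $x^{(m)}$, let $x^{(m-1)}$ be the zeros of $\sum_iw_i/(z-x^{(m)}_i)$, where $w$ is a new independent sample of $\Dir_m$. The resulting interlacing array is the \emph{$\beta$-corners process} with top row $x$ \cite{Ne,GM}. We write $\E_x$ for its expectation. Its \emph{minors} and \emph{pivots} are
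$$d_0=1,\qquad d_m=x_1^{(m)}\cdots x_m^{(m)},\qquad t_m=d_m/d_{m-1}\quad(1\le m\le n).$$
They are almost surely nonzero, and $|d_m|\le|x|^m$. For $\beta=1,2,4$, the $d_m$ have the law of the leading principal minors of a uniformly distributed Hermitian matrix with spectrum $x$.

By interlacing, each row has either the same number of negative entries as the row below it, or one more. Therefore
\begin{equation}\label{sylv}
\sum_m\sgn t_m=\sum_i\sgn x_i .
\end{equation}
If $x$ is distributed according to $\omega_n$, the proof of Lemma \ref{DA} shows that the ordered array has density proportional to
\begin{equation}\label{GT}
\Delta(x^{(n)})\prod_{m<n}\Big(\Delta(x^{(m)})^{2-2k}\prod_{i,j}\big|x_i^{(m+1)}-x_j^{(m)}\big|^{k-1}\Big).
\end{equation}

\begin{lemma}\label{inv}
If $(t_1,\dots,t_n)$ are the pivots for the top row $x$, then $(1/t_n,\dots,1/t_1)$ has the law of the pivots for the top row $1/x=(1/x_1,\dots,1/x_n)$.
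\end{lemma}
{\bf Proof.} For integers $\lambda_1\ge\dots\ge\lambda_n$, let $\mathcal P_\lambda$ be the Jack (Laurent) polynomial with parameter $1/k$, normalized by $\mathcal P_\lambda(\one)=1$. We use three known identities:
$$\mathcal P_{\lambda+\one}=D\,\mathcal P_\lambda,\qquad \mathcal P_\lambda(1/x)=\mathcal P_{(-\lambda_n,\dots,-\lambda_1)}(x),$$
$$\E_x\,\mathcal P_{(\lambda_1,\dots,\lambda_{n-1})}(x^{(n-1)})=\mathcal P_\lambda(x)\quad\text{if }\lambda_n=0 .$$
For the first two see \cite{Ma} or \cite[Ch.~12]{Fo}. The third is the integral formula of Okounkov and Olshanski \cite{OO}; both its sides are polynomials in $x$, so it holds whatever the signs of the $x_i$.

By induction, the first and third identities give $\E_x\prod t_m^{\lambda_m}=\mathcal P_\lambda(x)$. By the second, the vector $(d_{n-m}/d_n)_{1\le m\le n}$ under $\E_x$ has the same joint moments as $(d_m)_{1\le m\le n}$ under $\E_{1/x}$. Both vectors are bounded, so their laws agree. \qed

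For $Y=\operatorname{diag}(y)$ and $b=(\sqrt{v_1},\dots,\sqrt{v_{n-1}})^T$, put
$$M(a,y,v)=\begin{pmatrix}a&b^T\\ b&Y\end{pmatrix},\qquad
N(a,y,v)=\begin{pmatrix}a&b^T\\ b&Y+bb^T/a\end{pmatrix}.$$
Thus $Y$ is a corner of $M$ and a Schur complement of $N$. These two matrices allow us to split off either the last pivot or the first.

\begin{proposition}\label{rec}
Let $n\ge2$, and let $f,\phi$ be nonnegative measurable functions on $\R^n$ with $f$ symmetric. Then
\begin{align}
\int f(x)\,\E_x\phi(t_1,\dots,t_n)\,\omega_n(dx)
&=\int f(M(a,y,v))\,\E_y\phi(t_1,\dots,t_{n-1},\tau)\,d\rho\label{last}\\
&=\int f(N(a,y,v))\,\E_y\phi(a,t_1,\dots,t_{n-1})\,d\rho.\label{first}
\end{align}
The same holds for complex $f,\phi$ if the left side is finite for $|f|,|\phi|$.
\end{proposition}
{\bf Proof.} Formula \eqref{last} follows from Lemma \ref{DA}, \eqref{resolv} and \eqref{tau}.

The matrix $N$ is obtained from $M$ by applying $\sigma_{1/a}$ to $(Y,b)$. By both parts of Lemma \ref{DA}, the image of $\rho$ under the data $(x,w)$ of $(N,e_1)$ is $\omega_n\otimes\Dir_n$. The pair $(N^{-1},e_1)$ has data $(1/x,w)$, and the lower right block of $N^{-1}$ is $Y^{-1}$. Hence, given $x$, the sequence $1/y$ is distributed as the row below $1/x$. The pivots for $1/x$ are therefore the pivots for $1/y$, followed by $D(y)/D(x)=1/a$. Lemma \ref{inv}, in sizes $n$ and $n-1$, now gives \eqref{first}. \qed

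\section{Zeta integrals of the generalized Gaussian ensemble}

\subsection{The functional equation}

For $\e\in\{\pm1\}^n$ and $s\in\C^n$ with $\re(s_m-s_{m+1})\ge k$ for all $m<n$, define the power function
\begin{align*}
\Phi_\e(x;s)&=\E_x\Big[1_{\{\sgn t=\e\}}\prod_{m=1}^n|t_m|^{s_m-1-k(n-m)}\Big]\\
&=|D(x)|^{s_n-1}\,\E_x\Big[1_{\{\sgn t=\e\}}\prod_{m<n}|d_m|^{s_m-s_{m+1}-k}\Big].
\end{align*}
It has at most polynomial growth in $x$ when $s$ belongs to
$$\mathcal C_n=\{s\in\C^n:\ \re(s_m-s_{m+1})\ge k\ \ (m<n),\ \ \re s_n\ge1\}.$$
For $s\in\mathcal C_n$ and $f\in\mathcal S(\R^n)$, the \emph{zeta integral} is
$$\zeta_\e(f;s)=\int_{\R^n}f(x)\,\Phi_\e(x;s)\,\omega_n(dx).$$
When $f$ is a Gaussian and $s_m=2\mu+1+k(n-m)$, the sum over $\e$ is $Z_n(\mu)$ up to an elementary factor. We put
$$s^*=(1-s_n,\dots,1-s_1),\qquad\eta^*=(\eta_n,\dots,\eta_1),$$
$$\gamma_{\e\eta}(s)=\frac{\Gamma(s_1)\cdots\Gamma(s_n)}{(2\pi)^{n/2}}\,
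\exp\frac{i\pi}2\Big(\sum_{m}\e_m\eta_ms_m+k\sum_{l<m}\e_l\eta_m\Big).$$
Our main result is the following.

\begin{theorem}\label{main}
Let $\beta=2k>0$, $n\ge1$ and $\e\in\{\pm1\}^n$.
\begin{description}
\item[(1)] The map $s\mapsto\zeta_\e(\cdot\,;s)$ extends to a meromorphic function on $\C^n$ with values in $\mathcal S'(\R^n)$. Its poles lie on a locally finite family of hyperplanes, none of which meets $\mathcal C_n$.
\item[(2)] For every $f\in\mathcal S(\R^n)$, as meromorphic functions of $s$,
\begin{equation}\label{FE}
\zeta_\e(f;s)=\sum_{\eta\in\{\pm1\}^n}\gamma_{\e\eta}(s)\,\zeta_{\eta^*}(\widehat f;s^*).
\end{equation}
\item[(3)] For every $f\in\mathcal S(\R^n)$,
\begin{equation}\label{Bern}
\zeta_\e(\square_nf;s+\one)=\prod_{m=1}^n(-\e_ms_m)\cdot\zeta_\e(f;s).
\end{equation}
\end{description}
\end{theorem}

For generic $s$ the $2^n$ distributions $\zeta_\e(\cdot\,;s)$ are linearly independent, so \eqref{FE} holds for no other matrix. By analyticity it suffices to see this at $s_m=1+k(n-m)$, where $\Phi_\e(x;s)$ is the probability that $\sgn t=\e$. This probability is continuous on the set of $x$ with distinct nonzero coordinates. Let all the ratios $|x_j/x_{j+1}|$ tend to infinity. By \eqref{resolv}, the next row is asymptotic to $x_j(w_{j+1}+\dots+w_n)/(w_j+\dots+w_n)$, $j<n$. By induction, the probability that $\sgn t=\sgn x$ tends to $1$, and independence follows.

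\subsection{Factorization of the Dunkl transform}

Let $\mathcal R_n$ be the complex algebra of polynomials in $(x,v)$ generated by
$$p_\phi=\sum_i\phi(x_i),\qquad q_\phi=\sum_iv_i\phi(x_i)\qquad(\phi\text{ a polynomial}).$$
Consider the operator
$$L_n=\Lambda_n+\sum_{i<j}\frac{2J_{ij}}{(x_i-x_j)^2},\qquad
J_{ij}=v_iv_j(\partial_{v_i}-\partial_{v_j})^2+k(v_j-v_i)(\partial_{v_i}-\partial_{v_j}).$$
For $\beta=1,2$ it generates, up to normalization, the joint motion of eigenvalues and eigenvector components studied in \cite{BY}. For general $k$, the operators $J_{ij}$ and their $\mathfrak{sl}_2$ symmetry appear in the Brownian energy process \cite{GKRV}. Note that $L_n$ is tangent to the level sets of $\Sigma(v)$, commutes with dilations of $v$, and is homogeneous of degree $-2$ in $x$.

\begin{lemma}\label{split}
\begin{description}
\item[(1)] The operators $L_n$ and $B_n$ commute and preserve $\mathcal R_n$.
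\item[(2)] Let $n\ge2$. In the coordinates $(a,y,v)$, the restrictions of the elements of $\mathcal R_n$ to unit pairs form the algebra $\mathcal R_{n-1}[a]$, and
\begin{equation}\label{Lsplit}
L_n=\partial_a^2+B_{n-1}+L_{n-1}.
\end{equation}
\end{description}
\end{lemma}

Let $\mathcal E_n$ be the space of the functions $F=Pe^{-|x|^2/2}$ with $P\in\mathcal R_n$. We define
$$\mathcal K_nF(x,v)=e^{-|x|^2/2}\,(e^{L_n/2}P)(-ix,v);$$
the exponential series is finite. This transform is compatible with restriction to unit pairs. By \eqref{hecke}, it coincides with $\mathcal F_n$ on $\mathcal G_n\subset\mathcal E_n$. For a function of unit pairs we write $\langle F\rangle(x)=\int F(x,w)\Dir_n(dw)$.

\begin{proposition}\label{fact}
Let $F\in\mathcal E_n$ be restricted to unit pairs.
\begin{description}
\item[(1)] If $n\ge2$, then
$$\mathcal K_nF=\mathcal F_1\,\mathcal H_{n-1}\,\mathcal K_{n-1}F .$$
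Here $\mathcal F_1$ acts in $a$, $\mathcal H_{n-1}$ acts in $v$, and $\mathcal K_{n-1}$ acts in $(y,v)$, leaving the factor $e^{-\Sigma(v)}$ unchanged.
\item[(2)] For every real $c$,
$$\mathcal F_n\langle F\circ\sigma_c\rangle=\langle e^{ica}\,\mathcal K_nF\rangle,\qquad a=\sum_iw_ix_i .$$
\end{description}
\end{proposition}

Iterating (1), one writes the Dunkl transform on $\mathcal G_n$ as a product of $n$ Fourier transforms and $n(n-1)/2$ Hankel transforms, separated by changes of coordinates. We use it to compare Schur complements on one side of the transform with corners on the other. For $f\in\mathcal G_n$ and real $h\ne0$, put
$$A_hf(y)=|h|^{-k(n-1)}\int f(N(h,y,v))\,\nu_{n-1}(dv),\qquad y\in\R^{n-1}.$$

\begin{proposition}\label{schur}
Let $n\ge2$ and $f\in\mathcal G_n$. Then $h\mapsto A_hf$ is continuous from $\R\setminus\{0\}$ to $\mathcal S(\R^{n-1})$. If $D(y)\ne0$, then
$$\widehat{A_hf}(y)=\frac{e^{\frac{i\pi k}2\sgn h\sum_j\sgn y_j}}{|D(y)|^{k}}
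\iint\widehat f(M(a,y,v))\,e^{ih\tau}\,\omega_1(da)\,\nu_{n-1}(dv),$$
with $\tau$ as in \eqref{tau}.
\end{proposition}

\noindent{\bf Proof of Lemma \ref{split}.}

{\bf Step (1).} The operator $B_n$ commutes with $\Lambda_n$ and with functions of $x$. In the variables $r=v_i+v_j$ and $u=v_i/r$ we have
$$J_{ij}=u(1-u)\partial_u^2+k(1-2u)\partial_u,\qquad
\sum_{l\in\{i,j\}}(v_l\partial_{v_l}^2+k\partial_{v_l})=r\partial_r^2+2k\partial_r+r^{-1}J_{ij}.$$
So $B_n$ commutes with $J_{ij}$, and hence with $L_n$.

To see that a second order operator $L$ with $L1=0$ preserves an algebra, it suffices to check $LP$ and $[P,Q]_L=\frac12(L(PQ)-PLQ-QLP)$ on generators. Write $\phi[\,\cdots]$ for divided differences. For $L=L_n$ we find
\begin{gather*}
Lp_\phi=(1-k)p_{\phi''}+k\sum_{i,j}\phi'[x_i,x_j],\qquad
Lq_\phi=(1-k)q_{\phi''}+2k\sum_{i,j}v_i\,\phi[x_i,x_i,x_j],\\
[p_\phi,p_\psi]_L=p_{\phi'\psi'},\qquad[p_\phi,q_\psi]_L=q_{\phi'\psi'},\\
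[q_\phi,q_\psi]_L=\sum_{i,j}v_iv_j\,\phi[x_i,x_j]\,\psi[x_i,x_j].
\end{gather*}
The divided differences are polynomials and the double sums are unrestricted, so all these expressions lie in $\mathcal R_n$. The operator $B_n$ treats the $p_\phi$ as constants, and $B_nq_\phi=2kp_\phi$, $[q_\phi,q_\psi]_{B_n}=2q_{\phi\psi}$. This proves (1).

{\bf Step (2).} Expand \eqref{resolv} at $z=\infty$. The sums $\sum w_ix_i^l$ become polynomials in $a$ and the sums $\sum v_jy_j^l$, and conversely. The logarithmic derivative of \eqref{resolv} expresses $\sum x_i^l-\sum y_j^l$ as a polynomial in the same quantities. This identifies the two algebras.

Next, with $\delta=\partial_{v_i}-\partial_{v_j}$,
$$\Lambda_n=\Delta^{-2k}\sum_i\partial_{x_i}\Delta^{2k}\partial_{x_i},\qquad
J_{ij}=(v_iv_j)^{1-k}\,\delta\,(v_iv_j)^k\,\delta,$$
and $B_n=2\sum_jv_j^{1-k}\partial_{v_j}v_j^k\partial_{v_j}$. Thus, on the open set of generic unit pairs, the left side of \eqref{Lsplit} is formally symmetric for $\omega_n\otimes\Dir_n$, and the right side is formally symmetric for $\rho$. By Lemma \ref{DA} these are the same measure. A real second order operator which annihilates constants, and is formally symmetric for a given smooth positive density, is determined by its principal symbol. It remains to compare the symbols, and these do not depend on $k$.

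Give the real symmetric matrices the Euclidean norm $(\tr X^2)^{1/2}$, and let $\varphi(X,b)$ be a real invariant function. At $X=\operatorname{diag}(x)$, move $X$ in the unit direction $(e_ie_j^T+e_je_i^T)/\sqrt2$, $i\ne j$. To first order only $v_i$ and $v_j$ change, at the rates $\pm\sqrt2\,b_ib_j/(x_i-x_j)$. Hence
$$|\nabla_X\varphi|^2=\sum_i(\partial_{x_i}\varphi)^2+\sum_{i<j}\frac{2v_iv_j}{(x_i-x_j)^2}(\partial_{v_i}\varphi-\partial_{v_j}\varphi)^2=[\varphi,\varphi]_{L_n}.$$
Similarly $\frac12|\nabla_b\varphi|^2=2\sum v_i(\partial_{v_i}\varphi)^2=[\varphi,\varphi]_{B_n}$. Now fix $b=e_1$ and write $X$ in block form. Since $\tr X^2=a^2+2|b'|^2+\tr Y^2$,
$$|\nabla_X\varphi|^2=(\partial_a\varphi)^2+\tfrac12|\nabla_{b'}\varphi|^2+|\nabla_Y\varphi|^2 .$$
This is the required equality of symbols. \qed

\noindent{\bf Proof of Proposition \ref{fact}.}

{\bf Step (1).} The three terms of \eqref{Lsplit} commute and are locally nilpotent on $\mathcal R_{n-1}[a]$. Therefore
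$$e^{L_n/2}=e^{\partial_a^2/2}\,e^{B_{n-1}/2}\,e^{L_{n-1}/2}.$$
The substitution $(x,w)\mapsto(\lambda x,w)$ corresponds to $(a,y,v)\mapsto(\lambda a,\lambda y,\lambda^2v)$. This is clear for $\lambda>0$, so on polynomials it also holds for $\lambda=-i$. Dilations of $y$ commute with $B_{n-1}$, and dilations of $v$ commute with $L_{n-1}$. Finally $e^{-|x|^2/2}=e^{-a^2/2}e^{-\Sigma(v)}e^{-|y|^2/2}$. Comparing with the definitions of the three factors gives (1).

{\bf Step (2).} For $P\in\mathcal R_n$, the average $\langle P\rangle$ is a symmetric polynomial. Integrate $J_{ij}P$ along a segment on which $w_i+w_j$ and the other weights are fixed. The boundary terms contain $(w_iw_j)^k$ and vanish, so $\langle J_{ij}P\rangle=0$. Hence $\langle L_nP\rangle=\Lambda_n\langle P\rangle$, and \eqref{hecke} proves (2) for $c=0$.

By Lemma \ref{split}, the restriction of $\mathcal E_n$ to unit pairs is stable under $\partial_a$. By (1), $\mathcal K_n\partial_a=ia\,\mathcal K_n$. (For $n=1$ both facts are obvious.) Consequently
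$$\mathcal F_n\langle\partial_a^lF\rangle=\langle(ia)^l\,\mathcal K_nF\rangle\qquad(l\ge0).$$
Multiply by $c^l/l!$ and sum. We have $F\circ\sigma_c=\sum_lc^l\partial_a^lF/l!$. By \eqref{tau} and Cauchy's estimate on a circle of radius $2|c|$, the $l$-th term is at most $C2^{-l}e^{-|x|^2/4}$. Since the Dunkl kernel is bounded, the series can be transformed term by term. \qed

\noindent{\bf Proof of Proposition \ref{schur}.}
The function $f(N(h,y,v))$ is a polynomial in $h,1/h,y,v$ times $e^{-\tr N^2/2}$, and $\tr N^2$ is such a polynomial too. From
$$\tr N^2=h^2+2\Sigma(v)+\tr(Y+bb^T/h)^2$$
we get $|y|+\Sigma(v)\le C(1+\tr N^2)$, locally uniformly in $h\ne0$. So $f(N(h,y,v))$ and all its derivatives decay exponentially in $(y,v)$. This proves the first assertion, and it justifies the use of Fubini's theorem below.

Put $F(a,y,v)=f(M(a,y,v))$. By Proposition \ref{fact}(1), $\widehat f\circ M=\mathcal F_1\mathcal H_{n-1}\mathcal K_{n-1}F$. Let $I$ be the double integral in the statement. Apply Fourier inversion in $a$, and then Lemma \ref{hankel} with $z_j=ih/y_j$:
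\begin{align*}
I&=\int(\mathcal H_{n-1}\mathcal K_{n-1}F)(h,y,v)\,e^{-\sum ihv_j/y_j}\,\nu_{n-1}(dv)\\
&=\prod_j\Big(\frac{ih}{y_j}\Big)^{-k}\int(\mathcal K_{n-1}F)(h,y,v)\,e^{\frac ih\sum v_jy_j}\,\nu_{n-1}(dv).
\end{align*}
Write $v=rw$ as in \eqref{polar}. At fixed $h$ and $r$, apply Proposition \ref{fact}(2) in size $n-1$ to $(y,w)\mapsto F(h,y,rw)$, with $c=r/h$. The map $\sigma_c$ on the unit pair $(Y,b/|b|)$ replaces $Y$ by $Y+bb^T/h$, so it turns $M$ into $N$. Integrating over $r$, we obtain
$$I=\prod_j\Big(\frac{ih}{y_j}\Big)^{-k}\,|h|^{k(n-1)}\,\widehat{A_hf}(y).$$
It remains to note that $(ih/y_j)^{-k}=|y_j/h|^ke^{-\frac{i\pi k}2\sgn h\,\sgn y_j}$. \qed

\subsection{The partition function}

We now draw some consequences of Theorem \ref{main}; they are not used in its proof. Let $\Omega_p\subset\R^n$ be the set of points with $p$ negative and $n-p$ positive coordinates. For $\re\alpha>0$ put
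$$\mathcal Z_p(f;\alpha)=\int_{\Omega_p}f(x)\,|D(x)|^{\alpha-1}\,\omega_n(dx).$$

\begin{corollary}\label{det}
Let $\beta=2k>0$ and $f\in\mathcal S(\R^n)$. Then $\mathcal Z_p(f;\alpha)/\prod_{j=0}^{n-1}\Gamma(\alpha+jk)$ extends to an entire function of $\alpha$. For every $u\in\C$,
\begin{equation}\label{detFE}
\sum_{p=0}^nu^p\mathcal Z_p(f;\alpha)=\frac{\prod_{j=0}^{n-1}\Gamma(\alpha+jk)}{(2\pi)^{n/2}}\sum_{r=0}^nQ_r(u,\alpha)\,\mathcal Z_r\big(\widehat f;1-\alpha-k(n-1)\big),
\end{equation}
where
$$Q_r(u,\alpha)=\prod_{j=0}^{n-r-1}(\xi_j+u\xi_j^{-1})\prod_{j=0}^{r-1}(\xi_j^{-1}+u\xi_j),\qquad\xi_j=e^{i\pi(\alpha+j\beta)/2}.$$
\end{corollary}

Comparing coefficients of $u^p$, one obtains the formula of Satake and Faraut at every $\beta>0$. For the generalized Gaussian ensemble we allow a linear term in the potential, which amounts to moving the charge away from the centre:
$$Z_{n,p}(\mu,z)=\int_{\Omega_p}e^{-|x|^2+2z\sum x_i}\,|D(x)|^{2\mu}\,\Delta(x)^\beta\,dx .$$

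\begin{corollary}\label{part}
For $\beta>0$ and $u,z\in\C$, as meromorphic functions of $\mu$,
$$\sum_{p=0}^nu^pZ_{n,p}(\mu,z)=\frac{2^{n(\mu^*-\mu)}e^{nz^2}}{(2\pi)^{n/2}}\prod_{j=0}^{n-1}\Gamma(2\mu+1+jk)\sum_{r=0}^nQ_r(u,2\mu+1)\,Z_{n,r}(\mu^*,-iz).$$
In particular \eqref{refl} holds. If $k$ is an integer and $k(n-1)$ is even, the sum in \eqref{refl} equals $(-1)^{kn(n-1)/2}\sin^n(\pi\mu)\,Z_n(\mu^*)$.
\end{corollary}

\begin{corollary}\label{even}
Let $k$ be a positive integer. For $\kappa\in\{0,1\}^n$ put $\kappa^*=(\kappa_n,\dots,\kappa_1)$ and $\zeta^\kappa=\sum_\e\prod_m\e_m^{\kappa_m+k(n-m)}\,\zeta_\e$. Then for $f\in\mathcal S(\R^n)$,
$$\zeta^\kappa(f;s)=i^{kn(n-1)/2}\prod_{m=1}^n\frac{\Gamma(s_m)}{\sqrt{2\pi}}\Big(e^{i\pi s_m/2}+(-1)^{\kappa_m}e^{-i\pi s_m/2}\Big)\cdot\zeta^{\kappa^*}(\widehat f;s^*).$$
\end{corollary}

\noindent{\bf Proof of Corollary \ref{det}.}
Consider the complex line $s_m=\alpha+k(n-m)$. It meets $\mathcal C_n$, so it lies in no polar hyperplane. The map $s\mapsto s^*$ preserves this line and sends $\alpha$ to $1-\alpha-k(n-1)$. By \eqref{sylv}, the sum of the $\zeta_\e(f;s)$ over all $\e$ with $p$ negative entries is $\mathcal Z_p(f;\alpha)$. By \eqref{Bern}, for every $l\ge0$,
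$$\frac{\zeta_\e(f;s)}{\prod_m\Gamma(s_m)}=\pm\frac{\zeta_\e(\square_n^lf;s+l\one)}{\prod_m\Gamma(s_m+l)},$$
which gives the first assertion.

The exponential in $\gamma_{\e\eta}$ equals $\prod_me^{i\pi\e_m\vartheta_m/2}$, where
$$\vartheta_m=\eta_ms_m+k\sum_{l>m}\eta_l=\eta_m\big(\alpha+2k\cdot\#\{l>m:\eta_l=\eta_m\}\big).$$
Multiply by $u^{\#\{m:\,\e_m=-1\}}$ and sum over $\e$. The result is $\prod_m(e^{i\pi\vartheta_m/2}+ue^{-i\pi\vartheta_m/2})$. If $\eta$ has $r$ negative entries, this product is $Q_r(u,\alpha)$, wherever those entries are placed. Grouping the $\eta$ in \eqref{FE} according to $r$ gives \eqref{detFE}. \qed

\noindent{\bf Proof of Corollary \ref{part}.}
Let $g_z(x)=e^{-|x|^2/2+\sqrt2z\sum x_i}$. On powers of $\sum x_i$, the operator $\Lambda_n$ acts as the ordinary Laplacian. Summing \eqref{hecke} over these powers, by dominated convergence, we get $\widehat g_z=e^{nz^2}g_{-iz}$. The substitution $x\mapsto x/\sqrt2$ gives $Z_{n,p}(\mu,z)=C\,2^{-n\mu}\mathcal Z_p(g_z;2\mu+1)$, with $C$ depending only on $n$ and $\beta$. Now apply \eqref{detFE} with $\alpha=2\mu+1$, for which $1-\alpha-k(n-1)=2\mu^*+1$.

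Since $Q_r(1,2\mu+1)=(-2)^nS_r(\mu)S_{n-r}(\mu)$, the case $u=1$, $z=0$ is \eqref{refl}. For integer $k$,
$$S_r(\mu)S_{n-r}(\mu)=(-1)^{kn(n-1)/2-kr(n-r)}\sin^n(\pi\mu),$$
and $r(n-r)\equiv r(n-1)$ modulo $2$. \qed

\noindent{\bf Proof of Corollary \ref{even}.}
For integer $k$ we have $e^{i\pi k\e_l\eta_m/2}=(i\e_l\eta_m)^k$. The product over $l<m$ is
$$i^{kn(n-1)/2}\prod_m\e_m^{k(n-m)}\,\eta_m^{k(m-1)}.$$
Multiply \eqref{FE} by $\prod_m\e_m^{\kappa_m+k(n-m)}$ and sum over each $\e_m$ separately. \qed

\section{Proof of Theorem \ref{main}}

The distributions $\zeta_\e(\cdot\,;s)$ are invariant under permutations, and $\mathcal F_n$ and $\square_n$ commute with permutations. So we may assume that $f$ is symmetric.

\medskip
{\bf Step (1): meromorphic continuation.} We use Hepp's sector decomposition \cite{He}. By \eqref{GT}, $\zeta_\e(f;s)$ is an integral over the $\ell=n(n+1)/2$ entries of the array. The integrand is $f(x)$ times powers of the absolute values of entries and of differences of entries.

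Split the domain according to the relative order of the $\ell$ entries and the point $0$. This order determines whether the array interlaces and whether $\sgn t=\e$. On each piece take as coordinates the $\ell$ gaps between consecutive points, and split again according to their order $g_1>\dots>g_\ell$. Put
$$g_j=u_1u_2\cdots u_j,\qquad u_1>0,\qquad u'=(u_2,\dots,u_\ell)\in(0,1)^{\ell-1}.$$
The Jacobian is a monomial. The absolute value of an entry, or of a difference, is a sum of gaps. It is therefore a monomial times a polynomial in $u'$ which is at least $1$ on the closed cube. The top row is $x=u_1\,q(u')$ with $q$ polynomial. Moreover $|q|\ge\frac12$, because $g_1\le2\max|x_i|$. Thus $\zeta_\e(f;s)$ is a finite sum of integrals
$$\int_0^\infty\!\!\int_{[0,1]^{\ell-1}}\prod_{j=1}^\ell u_j^{\alpha_j(s)-1}\;\psi(u',s)\,f(u_1q(u'))\,du'\,du_1 .$$
Here the $\alpha_j$ are affine functions with real coefficients. The function $\psi$ is smooth on the closed cube, entire in $s$, and nowhere zero. The last factor decreases rapidly in $u_1$, together with all its derivatives.

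For $s\in\mathcal C_n$ and Gaussian $f$ these integrals converge absolutely. Hence $\re\alpha_j>0$ on $\mathcal C_n$; in particular, any constant $\alpha_j$ is positive. Repeated integration by parts in the $u_j$ continues each integral meromorphically, with locally uniform bounds by Schwartz seminorms of $f$ away from the poles. The poles lie on the hyperplanes $\alpha_j(s)=0,-1,-2,\dots$, with $\alpha_j$ nonconstant. This proves (1).

\medskip
{\bf Step (2): setting up the induction.} From the definitions,
\begin{equation}\label{shift}
\zeta_\eta(Dg;s)=\eta_1\cdots\eta_n\,\zeta_\eta(g;s+\one),\qquad
\gamma_{\e\eta}(s+\one)=\gamma_{\e\eta}(s)\prod_m(i\e_m\eta_ms_m),
\end{equation}
and $(s+\one)^*=s^*-\one$. Together with \eqref{box}, these relations show that the right side of \eqref{FE}, as a function of $(f,s)$, satisfies \eqref{Bern}. In particular (2) implies (3) in each size.

By Step (1) and Proposition \ref{dunkl}, both sides of \eqref{FE} are continuous in $f$ for $s$ outside a locally finite family of hyperplanes. It is therefore enough to prove \eqref{FE} for $f\in\mathcal G_n$.

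For $n=1$, \eqref{FE} is the classical formula for the Fourier transform of $t_\pm^{s-1}$. Let $n\ge2$, and assume (2) and (3) in size $n-1$ for all Schwartz functions. A tilde denotes deletion of the first coordinate, so that $\tilde s=(s_2,\dots,s_n)$. Then $s^*=(\tilde s^*,1-s_1)$ and $\eta^*=(\tilde\eta^*,\eta_1)$.

For $s\in\mathcal C_n$ and $f\in\mathcal G_n$, formula \eqref{first} gives
\begin{equation}\label{left}
\zeta_\e(f;s)=\int_{\e_1h>0}|h|^{s_1-1}\,\zeta_{\tilde\e}(A_hf;\tilde s)\,\omega_1(dh),
\end{equation}
with absolute convergence. Formula \eqref{last} gives
\begin{equation}\label{right}
\int\widehat f\;\Phi_{\eta^*}(\cdot\,;s^*)\,d\omega_n
=\int_{\eta_1\tau>0}\widehat f(M)\,|\tau|^{-s_1}\,|D(y)|^{-k}\,\Phi_{\tilde\eta^*}(y;\tilde s^*)\,d\rho ,
\end{equation}
provided that $\int|\widehat f|\,\Phi_{\eta^*}(\cdot\,;\re s^*)\,d\omega_n<\infty$. In that case the right side converges absolutely.

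Let $\theta$ be smooth, with compact support in $\{h:\e_1h>0\}$. Put
$$A[\theta]f=\int\theta(h)\,A_hf\,\omega_1(dh)\in\mathcal S(\R^{n-1}),\qquad\check\theta(\tau)=\int\theta(h)e^{ih\tau}\omega_1(dh).$$
By Proposition \ref{schur},
\begin{equation}\label{key}
\widehat{A[\theta]f}(y)=\frac{e^{\frac{i\pi k}2\e_1\sum_j\sgn y_j}}{|D(y)|^{k}}\iint\widehat f(M)\,\check\theta(\tau)\,\omega_1(da)\,\nu_{n-1}(dv).
\end{equation}
Fix $\chi\in C_c^\infty((0,\infty))$ with $\int\chi(u)\,du/u=1$, extended by zero to $\R$. For $\lambda>0$ let
$$\theta_\lambda(h)=|h|^{s_1-1}\chi(\e_1h/\lambda).$$
For $\e_1h>0$, $\tau\ne0$ and $\re s_1>0$, we claim that
\begin{gather}
\int_0^\infty\theta_\lambda(h)\,\frac{d\lambda}\lambda=|h|^{s_1-1},\qquad
\int_0^\infty\big(|h|\theta_\lambda\big)'(h)\,\frac{d\lambda}\lambda=\e_1s_1|h|^{s_1-1},\label{av1}\\
\int_0^\infty\check\theta_\lambda(\tau)\,\frac{d\lambda}\lambda=\frac{\Gamma(s_1)}{\sqrt{2\pi}}\,e^{\frac{i\pi}2\e_1s_1\sgn\tau}\,|\tau|^{-s_1}.\label{av2}
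\end{gather}
The identities \eqref{av1} follow from the substitution $u=|h|/\lambda$. For \eqref{av2}, write $\check\theta_\lambda(\tau)=\lambda^{s_1}\check\theta_1(\lambda\tau)$ and insert a factor $e^{-\delta\lambda}$. The integral becomes $\Gamma(s_1)\int\theta_1(h)(\delta-ih\tau)^{-s_1}\omega_1(dh)$, and we let $\delta\downarrow0$.

If the integrands are replaced by their absolute values, then by scaling the integrals in \eqref{av1} become finite multiples of $|h|^{\re s_1-1}$, and the one in \eqref{av2} becomes a finite multiple of $|\tau|^{-\re s_1}$. So the absolute convergence of \eqref{left} and \eqref{right} justifies each integration in $\lambda$ below.

\medskip
{\bf Step (3): formula \eqref{Bern} on $\mathcal G_n$.} By \eqref{box} and \eqref{tau}, replacing $f$ by $\square_nf$ multiplies the integrand of \eqref{key} by $i^n\tau D(y)$. Replacing $\theta$ by $\theta'$ multiplies it by $-i\tau$. Since $\mathcal F_{n-1}$ is injective,
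\begin{equation}\label{inter}
A[\theta]\,\square_nf=-\square_{n-1}\,A[\theta']f\qquad(f\in\mathcal G_n).
\end{equation}
Let $s\in\mathcal C_n$. By (3) in size $n-1$,
$$\zeta_{\tilde\e}\big(A[\theta]\square_nf;\tilde s+\one\big)=-\prod_{m=2}^n(-\e_ms_m)\cdot\zeta_{\tilde\e}\big(A[\theta']f;\tilde s\big).$$
Take $\theta=|h|\theta_\lambda$ and integrate against $d\lambda/\lambda$. By \eqref{av1} and \eqref{left} we obtain \eqref{Bern} for $f\in\mathcal G_n$ and $s\in\mathcal C_n$. It extends to all $s$ by meromorphic continuation.

\medskip
{\bf Step (4): a common domain of convergence.} Fix an integer $l>k(n-1)+1$, and suppose that $f\in\square_n^l\mathcal G_n$. The set
$$U=\{s\in\operatorname{int}\mathcal C_n:\ \re s_1<l\}$$
is open and nonempty. For $s\in U$ we have $s^*+l\one\in\mathcal C_n$ and $\tilde s^*+l\one\in\mathcal C_{n-1}$.

By \eqref{box}, $\widehat f$ is $D^l$ times a Schwartz function. By \eqref{inter}, the same is true of $\widehat{A[\theta]f}$ in size $n-1$. The first identity of \eqref{shift} then shows that, for $s\in U$, the continued functions
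$$\zeta_{\eta^*}(\widehat f;s^*)\qquad\text{and}\qquad\zeta_{\tilde\eta^*}\big(\widehat{A[\theta]f};\tilde s^*\big)$$
are holomorphic and are given by their defining integrals. The condition for \eqref{right} holds for the same reason.

Apply (2) in size $n-1$ to $A[\theta]f$, and insert \eqref{key}. By \eqref{sylv}, $\Phi_{\tilde\eta^*}(y;\tilde s^*)$ vanishes unless $\sum_j\sgn y_j=\eta_2+\dots+\eta_n$. Hence, for $s\in U$,
$$\zeta_{\tilde\e}(A[\theta]f;\tilde s)=\sum_{\tilde\eta}\gamma_{\tilde\e\tilde\eta}(\tilde s)\,e^{\frac{i\pi k}2\e_1(\eta_2+\dots+\eta_n)}
\int\widehat f(M)\,\check\theta(\tau)\,|D(y)|^{-k}\,\Phi_{\tilde\eta^*}(y;\tilde s^*)\,d\rho .$$
Take $\theta=\theta_\lambda$ and integrate against $d\lambda/\lambda$. By \eqref{av1} and \eqref{left}, the left side becomes $\zeta_\e(f;s)$. On the right side we use \eqref{av2}, split the integral according to $\eta_1=\sgn\tau$, and apply \eqref{right}. The coefficient of $\zeta_{\eta^*}(\widehat f;s^*)$ is
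$$\frac{\Gamma(s_1)}{\sqrt{2\pi}}\,e^{\frac{i\pi}2\e_1\eta_1s_1}\,e^{\frac{i\pi k}2\e_1(\eta_2+\dots+\eta_n)}\,\gamma_{\tilde\e\tilde\eta}(\tilde s)=\gamma_{\e\eta}(s).$$
This proves \eqref{FE} for $f\in\square_n^l\mathcal G_n$, first on $U$ and then on $\C^n$ by meromorphic continuation.

\medskip
{\bf Step (5): conclusion.} Let $f\in\mathcal G_n$, and let $W(f;s)$ be the difference of the two sides of \eqref{FE}. By Steps (2) and (3), $W$ satisfies \eqref{Bern} on $\mathcal G_n$. With Step (4) we get
$$0=W(\square_n^lf;s+l\one)=\pm\prod_{m=1}^ns_m(s_m+1)\cdots(s_m+l-1)\cdot W(f;s).$$
Thus $W(f;\cdot)=0$. By Step (2), assertions (2) and (3) hold in size $n$ for every Schwartz function. This completes the induction. \qed

\begin{thebibliography}{99}
\bibitem{An} G. W. Anderson, \emph{A short proof of Selberg's generalized beta formula}, Forum Math. 3 (1991), 415--417.
\bibitem{BF} T. H. Baker \& P. J. Forrester, \emph{Nonsymmetric Jack polynomials and integral kernels}, Duke Math. J. 95 (1998), 1--50.
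\bibitem{BoR} N. Bopp \& H. Rubenthaler, \emph{Local zeta functions attached to the minimal spherical series for a class of symmetric spaces}, Mem. Amer. Math. Soc. 174 (2005), no. 821.
\bibitem{Bo} M. Bouali, \emph{Generalized $\beta$-Gaussian ensemble equilibrium measure method}, arXiv:1409.0126 (2014).
\bibitem{BY} P. Bourgade \& H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. 350 (2017), 231--278.
\bibitem{Br} D. Brennecken, \emph{Hankel transform, K-Bessel functions and zeta distributions in the Dunkl setting}, arXiv:2303.15952 (2023).
\bibitem{BrR} D. Brennecken \& M. R\"osler, \emph{The Dunkl--Laplace transform and Macdonald's hypergeometric series}, Trans. Amer. Math. Soc. 376 (2023), 2419--2447.
\bibitem{DE} I. Dumitriu \& A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002), 5830--5847.
\bibitem{Du} C. F. Dunkl, \emph{Hankel transforms associated to finite reflection groups}, Contemp. Math. 138 (1992), 123--138.
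\bibitem{FK} J. Faraut \& A. Kor\'anyi, \emph{Analysis on symmetric cones}, Oxford University Press (1994).
\bibitem{Fo} P. J. Forrester, \emph{Log-gases and random matrices}, Princeton University Press (2010).
\bibitem{GKRV} C. Giardin\`a, J. Kurchan, F. Redig \& K. Vafayi, \emph{Duality and hidden symmetries in interacting particle systems}, J. Stat. Phys. 135 (2009), 25--55.
\bibitem{GM} V. Gorin \& A. W. Marcus, \emph{Crystallization of random matrix orbits}, Int. Math. Res. Not. (2020), 883--913.
\bibitem{He} K. Hepp, \emph{Proof of the Bogoliubov--Parasiuk theorem on renormalization}, Comm. Math. Phys. 2 (1966), 301--326.
\bibitem{Ja} H. Jacquet, \emph{Smooth transfer of Kloosterman integrals}, Duke Math. J. 120 (2003), 121--152.
\bibitem{dJ} M. F. E. de Jeu, \emph{The Dunkl transform}, Invent. Math. 113 (1993), 147--162.
\bibitem{Ma} I. G. Macdonald, \emph{Hypergeometric functions I}, arXiv:1309.4568.
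\bibitem{Na} H. Nakashima, \emph{On gamma matrices of local zeta functions associated with homogeneous cones}, arXiv:2112.15262.
\bibitem{Ne} Yu. A. Neretin, \emph{Rayleigh triangles and non-matrix interpolation of matrix beta integrals}, Sb. Math. 194 (2003), 515--540.
\bibitem{OO} A. Okounkov \& G. Olshanski, \emph{Shifted Jack polynomials, binomial formula, and applications}, Math. Res. Lett. 4 (1997), 69--78.
\bibitem{Ro1} M. R\"osler, \emph{Generalized Hermite polynomials and the heat equation for Dunkl operators}, Comm. Math. Phys. 192 (1998), 519--542.
\bibitem{Ro2} M. R\"osler, \emph{Riesz distributions and Laplace transform in the Dunkl setting of type A}, J. Funct. Anal. 278 (2020), 108506.
\bibitem{SF} I. Satake \& J. Faraut, \emph{The functional equation of zeta distributions associated with formally real Jordan algebras}, T\^ohoku Math. J. 36 (1984), 469--482.
\bibitem{Sa} F. Sato, \emph{Zeta functions in several variables associated with prehomogeneous vector spaces I: Functional equations}, T\^ohoku Math. J. 34 (1982), 437--483.
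\bibitem{SS} M. Sato \& T. Shintani, \emph{On zeta functions associated with prehomogeneous vector spaces}, Ann. of Math. 100 (1974), 131--170.
\end{thebibliography}
\end{document}
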